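# LIPSCHITZ CONTINUITY OF STATE CONSTRAINED OPTIMAL CONTROLS AND THE QUASICONFORMAL GEOMETRY OF THE CONTROL SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which closed convex control sets guarantee Lipschitz continuous optimal controls in the presence of state constraints. We consider normal extremals of control-affine problems with a smooth, strongly convex control cost, and assume that the active state constraints are positively independent modulo the span of the normal cone to the control set. We give a necessary and sufficient condition on the set for all such controls to be Lipschitz: its nearest point projection must have bounded distortion in the directions outside that span. The characterization extends to families of sets traversed according to an arbitrary Lipschitz schedule. Every planar convex set satisfies the condition. In higher dimensions, a set with $C^1$ boundary satisfies it exactly when the projection from a parallel surface is locally quasiconformal. For the $\ell^p$ ball with $1<p<2$, in three or more dimensions, the condition fails and the best Hölder index is $p/2$, even for linear-quadratic problems with $C^\infty$ coefficients.

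**Key Words.** Optimal control, state constraints, Lipschitz controls, metric projection, quasiconformal maps.

**AMS Subject Classification.** Primary: 49N60. Secondary: 49K15, 52A20, 30C65.

## 1 Introduction

We study the problem

$$(\mathcal P)\quad\begin{cases}\text{Minimize } g(x(S),x(T))+\int_S^T L(t,x(t),u(t))\,dt\\ \text{over } x\in W^{1,1}([S,T];\mathbb R^n)\text{ and measurable }u:[S,T]\to\mathbb R^m\text{ such that}\\ \dot x(t)=f(t,x(t))+G(t,x(t))u(t),\quad u(t)\in U(t)\quad\text{a.e.},\\ h_j(t,x(t))\le 0\quad\text{for } t\in[S,T],\ j=1,\dots,r,\\ (x(S),x(T))\in\mathcal C.\end{cases}$$

Here $\mathcal C$ is closed, the sets $U(t)$ are closed and convex, and $L$ is strongly convex in $u$. A pair $(x,u)$ satisfying the constraints is a *process*. Given a process $(\bar x,\bar u)$, put

$$\xi_j(t)=G^T(t,\bar x(t))\nabla_xh_j(t,\bar x(t)),\qquad \mathcal A(t)=\operatorname{co}\{\xi_j(t): h_j(t,\bar x(t))=0\}.$$

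Hager [6] and Malanowski [9] proved Lipschitz continuity of optimal controls when $U(t)$ is given by smooth inequalities and the active state and control constraints are linearly independent. Galbraith and Vinter [5] treated an arbitrary fixed closed convex set, using the intrinsic condition

$$\mathcal A(t)\cap\operatorname{span}N_{U(t)}(\bar u(t))=\emptyset\quad\text{for all }t\in[S,T].\tag{CQ}$$

Shvartsman and Vinter [11] identified two difficulties with general convex sets. They exhibited a set that moves in a Lipschitz way for the Hausdorff metric and produces a non-Lipschitz optimal control. They also remarked in passing that the argument of [5] needs more than (CQ): the normals at all points within some distance $\varepsilon>0$ of $\bar u(t)$ must be included in the span. This amendment is restrictive. For a Euclidean ball it excludes simultaneous activity of the state and control constraints. The alternative offered in [11] is to assume a description of $U(t)$ by inequalities with Lipschitz, independent gradients.

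This raises the question addressed here: *for exactly which control sets does (CQ) imply Lipschitz continuity?*

Theorem 3.3 shows that there are two obstructions and no others. The first is non-Lipschitz dependence of the projection on the set, as in the example of [11]. The second is unbounded distortion of the projection, and it occurs for fixed sets. For a smooth boundary, the second obstruction is absent precisely when the principal curvatures satisfy, locally,

$$\kappa_{\max}\le K(1+\kappa_{\min}).$$

Thus the curvatures may blow up, provided that they do so together. It follows that the original statement of [5], with $\varepsilon=0$, is true for $m\le2$ and false for every $m\ge3$.

Other work includes that of Frankowska [4] and Bettiol and Frankowska [1], who obtain regularity of adjoint arcs and controls from monotonicity of the Hamiltonian's gradient in directions normal to the state constraints. Bonnans [2] extends Hager's method to constraints of higher order. The proofs in [5], [6] and [11] estimate the multipliers first and then deduce regularity of the control. That route cannot give the present result, since under our condition the multiplier may be a singular measure (Example 4.3). We use the multiplier as a weight in an estimate for the mean oscillation of the control.

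The link between bounded distortion and an angle condition for monotone maps, of which Lemma 5.1 is a directional version, is due to Kovalev and Maldonado [8] and Kovalev [7]. Marino and Mosconi [10] use bounded distortion of the gradient of an integrand as a sufficient condition for regularity in elliptic problems. The continuity argument of Lemma 5.3 comes from [11].

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $N_U$ is the normal cone of convex analysis. A function is $C^{1+}$ if it has a locally Lipschitz gradient. The letters $C,c$ denote positive constants that may change from line to line.

## 2 The Maximum Principle and Normal Extremals

Write $\mathcal H(t,x,q,u)=\langle q,f(t,x)+G(t,x)u\rangle-L(t,x,u)$.

**Definition 2.1** A process $(\bar x,\bar u)$ is a *normal extremal* if there are $q_0\in W^{1,1}$ and finite non-negative Borel measures $\mu_1,\dots,\mu_r$ such that, with

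$$q(t)=q_0(t)+\sum_j\int_{[S,t)}\nabla_xh_j(\tau,\bar x(\tau))\,\mu_j(d\tau),$$

we have

$$-\dot q_0(t)\in\operatorname{co}\partial_x\mathcal H(t,\bar x(t),q(t),\bar u(t))\quad\text{a.e.},\tag{2.1}$$

$$\bar u(t)\text{ maximizes }\mathcal H(t,\bar x(t),q(t),\cdot)\text{ over }U(t)\quad\text{a.e.},\tag{2.2}$$

$$\operatorname{supp}\mu_j\subset\{t:h_j(t,\bar x(t))=0\},\tag{2.3}$$

and $(q_0(S),-q(T^+))\in(\partial g+N_{\mathcal C})(\bar x(S),\bar x(T))$. Here $q(T^+)$ includes any atoms at $T$, and $\partial$, $N_{\mathcal C}$ are the limiting subdifferential and normal cone.

These are the conditions of the Maximum Principle [12] with cost multiplier one. As in [11], normality is a hypothesis in our regularity results.

## 3 Necessary and Sufficient Conditions for Lipschitz Continuity

Let $\Theta$ be a compact interval. Let $\{U_\theta\}_{\theta\in\Theta}$ be non-empty closed convex subsets of $\mathbb R^m$, with nearest point projections $\Pi_\theta$. We always assume that $(\theta,y)\mapsto\Pi_\theta(y)$ is continuous, as it is for a Hausdorff continuous family. A fixed control set corresponds to the case in which $\Theta$ is a point.

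The hypotheses on $(\mathcal P)$ are as follows.

**(H1)** $f,G,L,g$ are locally Lipschitz continuous.

**(H2)** $h_1,\dots,h_r$ are of class $C^{1+}$.

**(H3)** $\nabla_uL$ exists and is locally Lipschitz in $(t,x,u)$, and for some $\sigma>0$

$$\langle\nabla_uL(t,x,u')-\nabla_uL(t,x,u),u'-u\rangle\ge\sigma|u'-u|^2\quad\text{for all }t,x,u,u'.$$

**(H4)** $U(t)=U_{\theta(t)}$ for a Lipschitz function $\theta:[S,T]\to\Theta$.

Under these hypotheses the control of a normal extremal has a continuous representative (Lemma 5.3). Condition (CQ) refers to this representative.

**Definition 3.1** The family $\{U_\theta\}$ is *regular* if, in every problem satisfying (H1)–(H4), every normal extremal satisfying (CQ) has a Lipschitz continuous control.

**Definition 3.2** The family has *bounded distortion at $(\theta_0,y_0)$ in the direction $a$* if there are $K,\varepsilon>0$ such that, for every $\theta\in\Theta$ with $|\theta-\theta_0|<\varepsilon$,

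$$\|D\Pi_\theta(y)\|\le K\,|D\Pi_\theta(y)a|\quad\text{for a.e. }y\text{ with }|y-y_0|<\varepsilon.\tag{3.1}$$

No positive lower bound is imposed on either side of (3.1).

All our counterexamples have a scalar state and the form

$$(\mathcal Q)\quad\begin{cases}\text{Minimize }\frac12\int_S^T|u(t)-w(t)|^2dt\quad\text{subject to}\\ \dot x=f(t)+\langle a(t),u\rangle,\quad x(S)=x_0,\quad x(t)\le\varphi(t),\quad u(t)\in U_{\theta(t)},\end{cases}$$

with $f,a,w,\theta$ Lipschitz and $\varphi\in C^\infty$. Such problems satisfy (H1)–(H4).

**Theorem 3.3** *The family $\{U_\theta\}$ is regular if and only if both of the following hold.*

**(R1)** *The map $\theta\mapsto\Pi_\theta(y)$ is Lipschitz, uniformly for $y$ in bounded sets.*

**(R2)** *The family has bounded distortion at every $(\theta_0,y_0)$, in every direction $a\notin\operatorname{span}N_{U_{\theta_0}}(\Pi_{\theta_0}(y_0))$.*

*If either condition fails, there is a problem $(\mathcal Q)$ whose unique minimizer is a normal extremal, satisfies (CQ), and has a non-Lipschitz control.*

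For a fixed set, (R1) is vacuous. Necessity concerns the whole class of problems, including all Lipschitz schedules $\theta(\cdot)$. For a single problem, the sufficient conditions are needed only along the curve

$$\bar y(t)=\bar u(t)+e(t),\qquad e(t)=G^T(t,\bar x(t))q(t)-\nabla_uL(t,\bar x(t),\bar u(t)).\tag{3.2}$$

Under (CQ) this curve also has a continuous representative.

**Theorem 3.4** *Assume (H1)–(H4). Let $(\bar x,\bar u)$ be a normal extremal satisfying (CQ), and let $0<\gamma\le1$. Suppose that*

*(i) $|\Pi_{\theta(t)}(\bar y(s))-\Pi_{\theta(s)}(\bar y(s))|\le C|t-s|^\gamma$ for all $s,t$;*

*(ii) for every $t$, the family has bounded distortion at $(\theta(t),\bar y(t))$ in every direction $a\in\mathcal A(t)$.*

*Then $\bar u$ is Hölder continuous with index $\gamma$. In particular, it is Lipschitz if $\gamma=1$.*

**Remark 3.5** The structural assumptions of earlier papers imply bounded distortion for a common reason. Put $u_0=\Pi_{\theta_0}(y_0)$. Suppose that near $(\theta_0,u_0)$ there is a continuous matrix field $Q_\theta(u)$, uniformly Lipschitz in $u$, that annihilates $N_{U_\theta}(u)$. Take difference quotients in the identity $Q_\theta(\Pi_\theta y)(y-\Pi_\theta y)=0$. With $M=D\Pi_\theta(y)$, this gives

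$$|Q_\theta(\Pi_\theta y)(a-Ma)|\le C|Ma|.$$

If $Q_{\theta_0}(u_0)a\neq0$, then $|Ma|\ge c$ locally. Since $\|M\|\le1$, (3.1) follows.

For a fixed polyhedron, or a fixed set under the $\varepsilon$-condition of [11], take for $Q$ the orthogonal projector whose kernel is the span of the nearby normals. For $C^{1+}$ inequalities with independent active gradients, take the projector whose kernel is spanned by the gradients at $u$ of the constraints active at $u_0$. In particular, polyhedra and fixed sets described by such inequalities are regular.

## 4 Regularity of Optimal Controls for Planar and Smooth Control Sets

Let $U\ne\mathbb R^m$ be a closed convex set with non-empty interior, $C^1$ boundary and outward unit normal $\nu$. Its projection $\Pi$ restricts to a Lipschitz homeomorphism

$$\Pi:\Sigma\to\partial U,\qquad\Sigma=\{z:\operatorname{dist}(z,U)=1\},$$

with inverse $u\mapsto u+\nu(u)$. At almost every $z\in\Sigma$, the differential $A(z)$ of this homeomorphism is a symmetric map of $\nu^\perp$ into itself, with eigenvalues $1/(1+\kappa_i)$. The numbers $\kappa_i\in[0,\infty]$ are the generalized principal curvatures. They agree with the classical ones where $\partial U$ is $C^2$.

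The homeomorphism is *locally quasiconformal* if every point of $\Sigma$ has a neighborhood on which $\lambda_{\max}(A)\le K\lambda_{\min}(A)$ a.e., for some $K$. Equivalently, $\kappa_{\max}\le K'(1+\kappa_{\min})$ a.e. on such neighborhoods.

**Theorem 4.1**

*(A) If $m\le2$, (R2) always holds. In particular, every non-empty closed convex subset of the plane is regular.*

*(B) Let $m\ge3$ and let $U$ be as above. Then $U$ is regular if and only if $\Pi:\Sigma\to\partial U$ is locally quasiconformal. If it is not regular, the counterexample in Theorem 3.3 can be chosen with $f,a,w,\varphi\in C^\infty$.*

**Example 4.2** Let $m\ge3$, $1<p<2$ and $U=\{(u',u_m):u_m\ge|u'|^p\}$. All principal curvatures tend to infinity at the origin. Elsewhere, the ratio of the meridional curvature to each of the others is $(p-1)/(1+p^2|u'|^{2p-2})$. Hence $U$ is regular, although its normal is not Lipschitz.

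**Example 4.3** Let $\eta$ be the Cantor function, extended by constants outside $[0,1]$. Put $\psi(t)=\int_0^t\eta$ and $U=\{u\in\mathbb R^2:u_2\ge\psi(u_1)\}$. Consider $(\mathcal Q)$ on $[0,1]$ with

$$a=(1,0),\quad f(t)=-t,\quad w(t)=(t+1,\psi(t)-1),\quad x_0=0,\quad\varphi=0.$$

By Lemma 5.7, the minimizer is $\bar x=0$, $\bar u(t)=(t,\psi(t))$. It satisfies (CQ), and its control is Lipschitz. However, (2.2) forces $q=\eta-1$ a.e., so the multiplier on $(0,1)$ is the Cantor measure.

The $\ell^p$ ball has the same degree of smoothness as the set in Example 4.2. At suitable boundary points, however, only one curvature blows up. The next theorem determines the resulting loss of regularity.

**Theorem 4.4**

*(A) Let $U=\{\psi\le0\}$ be fixed, where $\psi:\mathbb R^m\to\mathbb R$ is convex, $\inf\psi<0$, and $\nabla\psi$ is Hölder continuous on $\mathbb R^m$ with index $\beta\in(0,1]$. Under (H1)–(H3), the control of every normal extremal satisfying (CQ) is Hölder continuous with index $(1+\beta)/2$.*

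*(B) Let $m\ge3$, $1<p<2$ and $U=\{u:\sum_i|u_i|^p\le1\}$, so that (A) gives the index $p/2$. There is a problem $(\mathcal Q)$ with $C^\infty$ coefficients whose unique minimizer is a normal extremal satisfying (CQ), and whose optimal control is not Hölder continuous with any index greater than $p/2$.*

Together with Remark 3.5, this shows that for $m\ge3$ the $\ell^p$ ball is regular exactly when $p=1$ or $2\le p\le\infty$.

## 5 Preliminary Analysis

We use some standard facts about the projection $\Pi$ onto a closed convex set $U$. We have $u=\Pi y$ if and only if $y-u\in N_U(u)$, and

$$\langle y'-y,\Pi y'-\Pi y\rangle\ge|\Pi y'-\Pi y|^2.\tag{5.1}$$

Moreover, $\Pi$ is the gradient of a convex function. Wherever $M=D\Pi(y)$ exists, it is symmetric and $0\le M\le I$. Also

$$M=0\quad\text{on }\operatorname{span}N_U(\Pi y),\tag{5.2}$$

because $\Pi(y+se)=\Pi y$ for $e\in N_U(\Pi y)$ and $s\ge0$.

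The first two lemmas express bounded distortion, and its failure, in terms of line segments.

**Lemma 5.1** *Suppose the family has bounded distortion at $(\theta_0,y_0)$ in the direction $a$. Then there is $\delta>0$ such that*

$$\langle a',\Pi_\theta(y+\ell a')-\Pi_\theta(y)\rangle\ge\delta\,|\Pi_\theta(y+\ell a')-\Pi_\theta(y)|$$

*for all $(\theta,y,a')$ near $(\theta_0,y_0,a)$ and all small $\ell\ge0$.*

**Proof.** Let $M=D\Pi_\theta(y)$ satisfy (3.1). Since $|Ma|^2\le\|M\|\langle Ma,a\rangle$, we have $\|M\|\le K^2\langle Ma,a\rangle$. Hence, for $a'$ in a neighborhood of $a$ that does not depend on $M$,

$$\langle Ma',a'\rangle\ge\|M\|/(2K^2)\ge\delta|Ma'|.$$

By Fubini's theorem we may integrate this along almost every short segment parallel to $a'$. Continuity gives the inequality for the remaining segments. $\square$

**Lemma 5.2** *Suppose bounded distortion fails at $(\theta_0,y_0)$ in the direction of a unit vector $a_0$. Then there are $(\theta_k,y_k,a_k)\to(\theta_0,y_0,a_0)$ and positive $\ell_k\to0$ such that*

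$$d_k=\Pi_{\theta_k}(y_k+\ell_ka_k)-\Pi_{\theta_k}(y_k),\qquad B_k=\langle a_k,d_k\rangle\tag{5.3}$$

*satisfy $0<kB_k\le|d_k|$. There are also compact sets $F_k\subset[0,\ell_k]$, with $\operatorname{meas}([0,\ell_k]\setminus F_k)\le B_k$, such that*

$$a_k\notin\operatorname{span}N_{U_{\theta_k}}(\Pi_{\theta_k}(y_k+sa_k))\quad\text{for }s\in F_k.\tag{5.4}$$

**Proof.** Put $\varepsilon=1/(7k)$. For some $\theta_k$ within $\varepsilon$ of $\theta_0$, the matrix $M=D\Pi_{\theta_k}(y)$ satisfies $|Ma_0|<\varepsilon^2\|M\|$ on a set of positive measure within $\varepsilon$ of $y_0$. At such a point let $\zeta$ be a unit eigenvector for the eigenvalue $\|M\|$, and put $a=a_0+\varepsilon\zeta$. Then

$$|Ma|\ge\tfrac12\varepsilon\|M\|>0,\qquad\langle Ma,a\rangle\le3\varepsilon^2\|M\|.$$

Thus $k\langle Ma,a\rangle<|Ma|$. This strict inequality also holds for some rational vector within $2\varepsilon$ of $a_0$. By countability, a single such vector $a_k$ satisfies it on a set $Y$ of positive measure within $\varepsilon$ of $y_0$.

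Some line parallel to $a_k$ meets $Y$ in a set of positive length. Let $y_k\in Y$ be a density point of that set, and let $M=D\Pi_{\theta_k}(y_k)$. As $\ell_k\downarrow0$ with $k$ fixed,

$$d_k/\ell_k\to Ma_k,\qquad B_k/\ell_k\to\langle Ma_k,a_k\rangle>0,$$

while $\{s\in[0,\ell_k]:y_k+sa_k\notin Y\}$ has measure $o(\ell_k)$. By (5.2), the relation in (5.4) holds whenever $y_k+sa_k\in Y$. Take $\ell_k\le\varepsilon$ small enough, and choose $F_k$ by inner regularity. $\square$

We now fix a normal extremal of a problem satisfying (H1)–(H4). We replace $q(S)$ by $q(S^+)$, which does not affect (2.1) or (2.2).

**Lemma 5.3** *The arcs $\bar x,q_0$ are Lipschitz, and $\bar u$ has a continuous representative. With the notation (3.2),*

$$e(t)\in N_{U(t)}(\bar u(t)),\qquad\bar u(t)=\Pi_{\theta(t)}(\bar y(t))\qquad\text{for all }t.$$

*If (CQ) holds, the $\mu_j$ have no atoms in $(S,T)$, and $e,\bar y$ are continuous.*

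**Proof.** Let $\Upsilon(t,z)$ be the unique maximizer of $\langle z,u\rangle-L(t,\bar x(t),u)$ over $U(t)$. It is characterized by

$$u=\Pi_{\theta(t)}\big(u+z-\nabla_uL(t,\bar x(t),u)\big).$$

With $u_0=\Pi_{\theta(t)}(0)$, (H3) gives $\sigma|\Upsilon(t,z)-u_0|\le|z-\nabla_uL(t,\bar x(t),u_0)|$. So $\Upsilon$ is locally bounded and has closed graph. It is therefore continuous.

By (2.2) we may take $\bar u(t)=\Upsilon(t,z(t))$ for all $t$, where $z(t)=G^T(t,\bar x(t))q(t)$. This function is bounded, has one-sided limits, and is continuous at $S$ and $T$. The dynamics and (2.1) then show that $\bar x$ and $q_0$ are Lipschitz.

Fix $t\in(S,T)$, and indicate one-sided limits by $\pm$. We have $z^+-z^-=\sum_j\mu_j(\{t\})\xi_j(t)$. If the $j$th constraint is active, then $h_j(\cdot,\bar x(\cdot))$ has a maximum at $t$, so $\langle\xi_j(t),\bar u^+-\bar u^-\rangle\le0$. By (H3) and monotonicity of the normal cone,

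$$\sigma|\bar u^+-\bar u^-|^2\le\langle z^+-z^-,\bar u^+-\bar u^-\rangle\le0.$$

Thus $\bar u$ is continuous. It follows that $z^+-z^-=e^+-e^-\in\operatorname{span}N_{U(t)}(\bar u(t))$, and (CQ) excludes atoms at $t$. $\square$

Assume (CQ) from now on. Restrict the $\mu_j$ to $(S,T)$ and put $\mu=\sum_j\mu_j$. For $s<t$ write $\Delta t=t-s$ and $\Delta u=\bar u(t)-\bar u(s)$, define $\Delta e,\Delta y$ likewise, and set

$$\Delta\mu=\mu([s,t]),\qquad v=\sum_j\int_s^t\xi_j(\tau)\,\mu_j(d\tau).$$

Clearly $|v|\le C\Delta\mu$. By (2.3),

$$\text{if }s,t\to t_0\text{ with }\Delta\mu>0,\text{ every cluster point of }v/\Delta\mu\text{ lies in }\mathcal A(t_0).\tag{5.5}$$

For $I=[t_1,t_2]\subset[S,T]$, let $\operatorname{Av}_I$ denote the Lebesgue average over the triangle $t_1<s<t<t_2$.

**Lemma 5.4** *With $C$ independent of $s,t$ and $I$,*

$$|\Delta e-v|+|\Delta y-v|\le C(|\Delta u|+\Delta t),\tag{5.6}$$

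$$\langle\Delta e,\Delta u\rangle+\tfrac\sigma2|\Delta u|^2\le\langle v,\Delta u\rangle+C(\Delta t)^2,\tag{5.7}$$

$$\operatorname{Av}_I\langle v,\Delta u\rangle\le C|I|\operatorname{Av}_I\Delta\mu.\tag{5.8}$$

**Proof.** The functions $q_0$ and $G(\cdot,\bar x(\cdot))$ are Lipschitz, and $\mu$ is finite. Hence $z(t)-z(s)=v+O(\Delta t)$. Together with (H3), this gives (5.6) and (5.7).

Put $H_j(t)=h_j(t,\bar x(t))$. Its derivative is $\langle\xi_j(t),\bar u(t)\rangle$ plus a Lipschitz function, and $\xi_j$ is Lipschitz. So, for $s,t,\tau\in I$,

$$\langle\xi_j(\tau),\Delta u\rangle\le\dot H_j(t)-\dot H_j(s)+C|I|.$$

If $\tau\in I\cap\operatorname{supp}\mu_j$, then $H_j(\tau)=0$, and

$$\int_{t_1}^\tau\!\int_\tau^{t_2}\big(\dot H_j(t)-\dot H_j(s)\big)\,dt\,ds=(\tau-t_1)H_j(t_2)+(t_2-\tau)H_j(t_1)\le0.$$

Consequently

$$\int_{t_1}^\tau\!\int_\tau^{t_2}\big(\langle\xi_j(\tau),\Delta u\rangle-C|I|\big)\,dt\,ds\le0.$$

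Integrating against $\mu_j(d\tau)$, summing over $j$ and applying Fubini's theorem gives (5.8). $\square$

The next lemma allows the oscillation to be weighted by $\Delta\mu$, however irregular $\mu$ may be.

**Lemma 5.5** *Let $0<\gamma\le1$. Suppose that, for some $C_1$, every sufficiently short interval $I$ satisfies at least one of*

$$\operatorname{Av}_I|\Delta u|\le C_1|I|^\gamma,\qquad\operatorname{Av}_I\big[\Delta\mu\,(|\Delta u|-C_1|I|^\gamma)\big]<0.$$

*Then $\bar u$ is Hölder continuous with index $\gamma$.*

**Proof.** Write $u_I$ for the mean of $\bar u$ on $I$. We claim that

$$\frac1{|I|}\int_I|\bar u-u_I|\le4C_1|I|^\gamma.\tag{5.9}$$

This is immediate in the first case.

In the second case, Fubini's theorem gives an interior point $\tau$ such that the mean of $|\Delta u|$ over $I^-\times I^+$ is less than $C_1|I|^\gamma$, where $I^-=[t_1,\tau]$ and $I^+=[\tau,t_2]$. By Jensen's inequality, the same bound holds for $|u_{I^+}-u_{I^-}|$, for the mean of $|\bar u-u_{I^-}|$ on $I^+$, and for the mean of $|\bar u-u_{I^+}|$ on $I^-$. So the mean of $|\bar u-u_{I^-}|$ on $I$ is at most $2C_1|I|^\gamma$, and (5.9) follows.

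We finish with Campanato's argument [3]. Halve $I$ repeatedly towards either endpoint and sum the differences of successive means. By (5.9) and continuity, $|\bar u(t_i)-u_I|\le C|I|^\gamma$ for $i=1,2$. $\square$

**Remark 5.6** If $U(\cdot)$ is Lipschitz for the Hausdorff metric, then $\langle\Delta e,\Delta u\rangle\ge-C\Delta t$. Indeed, $e$ is bounded, $\bar u(s)$ is within $C\Delta t$ of $U(t)$, and the same holds with $s$ and $t$ exchanged. Now (5.7) and (5.8) give $\operatorname{Av}_I|\Delta u|^2\le C|I|$. So $\bar u$ is Hölder continuous with index $1/2$ for every $r$. For $r>1$, [11, Theorem 4.3] gives only "lower" Hölder continuity.

The last lemma is used to verify the counterexamples.

**Lemma 5.7** *In problem $(\mathcal Q)$, let $q$ be continuous and non-decreasing, with $q(T)=0$. Put $\bar u(t)=\Pi_{\theta(t)}(w(t)+q(t)a(t))$. Suppose the corresponding state satisfies $\bar x\le\varphi$, with equality on $\operatorname{supp}dq$. Then $(\bar x,\bar u)$ is a normal extremal and the unique minimizer.*

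**Proof.** Definition 2.1 holds with $q_0\equiv q(S)$ and $\mu_1=dq$. For any process $(x,u)$, the definition of $\bar u$ gives $\langle\bar u-w,u-\bar u\rangle\ge q\langle a,u-\bar u\rangle$. The cost of $(x,u)$ therefore exceeds that of $(\bar x,\bar u)$ by at least

$$\tfrac12\int|u-\bar u|^2dt+\int q\,(\dot x-\dot{\bar x})\,dt.$$

The last integral equals $\int(\bar x-x)\,dq\ge0$. $\square$

## 6 Proofs of Theorem 3.3 and Theorem 3.4

**Proof of Theorem 3.4.** For $s<t$ put

$$d=\Pi_{\theta(t)}(\bar y(t))-\Pi_{\theta(t)}(\bar y(s)).$$

We first show that, for some $\delta>0$,

$$\Delta t\le\delta\ \text{ and }\ |\Delta u|+\Delta t\le\delta\Delta\mu\quad\Longrightarrow\quad\langle\Delta y,d\rangle\ge\delta\,\Delta\mu\,|d|.\tag{6.1}$$

Otherwise, take pairs $(s,t)$ that violate (6.1) with $\delta=1/k$. Along a subsequence they converge to some $t_0$, and $\Delta\mu\to0$. By (5.5) and (5.6) we may also assume that $\Delta y/\Delta\mu\to a\in\mathcal A(t_0)$. Hypothesis (ii) and Lemma 5.1, with $\ell=\Delta\mu$ and $a'=\Delta y/\Delta\mu$, now give a contradiction.

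Take an interval $I$ with $|I|\le\min\{\delta,1\}$. For $s<t$ in $I$, write

$$\omega=|I|^\gamma,\qquad W=\Delta\mu+\omega.$$

Then $\Delta t\le\omega$, and $|d-\Delta u|\le C\omega$ by (i). By (5.1), $\langle\Delta y-d,d\rangle\ge0$. Since $\Delta e=\Delta y-\Delta u$, it follows from (5.6) that

$$\langle\Delta e,\Delta u\rangle\ge-C\omega(W+|\Delta u|).$$

Insert this in (5.7) and use Young's inequality to get $\frac\sigma4|\Delta u|^2\le\langle v,\Delta u\rangle+C\omega W$. By (5.8),

$$\operatorname{Av}_I|\Delta u|^2\le C\omega\operatorname{Av}_IW.\tag{6.2}$$

We claim next that

$$\delta W|\Delta u|\le\langle v,\Delta u\rangle+C(|\Delta u|^2+\omega W).\tag{6.3}$$

If $\delta\Delta\mu<|\Delta u|+\Delta t$, then both $W|\Delta u|$ and $|\langle v,\Delta u\rangle|$ are at most $C(|\Delta u|^2+\omega^2)$, so (6.3) holds. In the opposite case, (6.1) and (5.6) give

$$\delta\,\Delta\mu\,|\Delta u|\le\langle\Delta y,d\rangle+C\omega\Delta\mu\le\langle v,\Delta u\rangle+C(|\Delta u|+\omega)^2+C\omega\Delta\mu.$$

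Adding $\delta\omega|\Delta u|$ to both sides yields (6.3) again.

Average (6.3), and use (5.8) and (6.2). For some $C_1$ independent of $I$ we obtain $\operatorname{Av}_I(W|\Delta u|)\le C_1\omega\operatorname{Av}_IW$. That is,

$$\operatorname{Av}_I\big[\Delta\mu(|\Delta u|-C_1\omega)\big]+\omega\operatorname{Av}_I\big[|\Delta u|-C_1\omega\big]\le0.$$

Either the second term is non-positive or the first is negative. Lemma 5.5 completes the proof. $\square$

**Proof of Theorem 3.3.** Sufficiency follows from Theorem 3.4 with $\gamma=1$.

*Necessity of (R1).* If (R1) fails, there are a bounded sequence $y_k$ and parameters $\theta_k,\theta_k'$ with

$$|\Pi_{\theta_k}(y_k)-\Pi_{\theta'_k}(y_k)|>k|\theta_k-\theta_k'|.$$

The left side is bounded, so $\theta_k-\theta_k'\to0$. After passing to a subsequence, the polygonal path through $(\theta_1,y_1),(\theta_1',y_1),(\theta_2,y_2),(\theta_2',y_2),\dots$ has finite length. Let $(\theta(t),w(t))$ traverse it at unit speed, and take $a=0$, $f=0$, $x_0=0$, $\varphi=1$. Lemma 5.7 applies with $q=0$, and (CQ) is vacuous. The optimal control $\Pi_{\theta(t)}(w(t))$ is not Lipschitz.

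*Necessity of (R2).* We may assume (R1). Suppose that (R2) fails at $(\theta_0,y_0)$ in the direction of a unit vector $a_0$. Apply Lemma 5.2, and pass to a subsequence so that

$$|\theta_k-\theta_0|,\ |y_k-y_0|,\ |a_k-a_0|,\ \ell_k\ \le2^{-k}.$$

We shall traverse the $k$th segment in time at most $3B_k$, while keeping the data Lipschitz.

By (5.1), the function $b_k(s)=\langle a_k,\Pi_{\theta_k}(y_k+sa_k)\rangle$ is non-decreasing. Define

$$\tau_k(s)=b_k(s)-b_k(0)+\operatorname{meas}([0,s]\setminus F_k)+B_ks/\ell_k,\qquad0\le s\le\ell_k.\tag{6.4}$$

This function is continuous and strictly increasing, and $\tau_k(\ell_k)\le3B_k\le C2^{-k}$. Starting from $S=0$, place consecutive intervals $J_1,J_1',J_2,J_2',\dots$ with $|J_k|=\tau_k(\ell_k)$ and $|J_k'|=2^{-k}$. They fill a bounded interval $[0,T)$.

Let $t_k$ be the left endpoint of $J_k$. On $J_k$ put $s(t)=\tau_k^{-1}(t-t_k)$ and

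$$\theta=\theta_k,\quad a=a_k,\quad q(t)=q(t_k)+\operatorname{meas}([0,s(t)]\cap F_k),\quad w(t)=y_k+(s(t)-q(t))a_k.$$

On $J_k'$ keep $q$ constant and interpolate $\theta,a,w$ affinely. Choose $q(0)$ so that $q(t)\to0$ as $t\to T$. Then $(\theta,a,w,q)$ is within $C2^{-k}$ of $(\theta_0,a_0,y_0,0)$ on $J_k\cup J_k'$, and it extends continuously to $T$. Define

$$\bar u=\Pi_\theta(w+qa),\qquad f=-\langle a,\bar u\rangle,\qquad x_0=0,$$

so that $\bar x\equiv0$.

All three terms on the right of (6.4), counting $b_k(s)-b_k(0)$ as one, are non-decreasing. Hence $b_k(s(t))$ and $s(t)-q(t)$ are 1-Lipschitz on $J_k$. So $f$ and $w$ are Lipschitz there, uniformly in $k$. On $J_k'$ the slopes of $\theta,a,w$ are uniformly bounded and $q$ is constant, so (R1) gives a uniform Lipschitz bound for $f$. Thus $\theta,a,w,f$ are Lipschitz on $[0,T]$.

The set $Z=\{T\}\cup\bigcup_k(t_k+\tau_k(F_k))$ is closed and contains $\operatorname{supp}dq$. Choose a $C^\infty$ function $\varphi\ge0$ whose zero set is $Z$. Lemma 5.7 applies. Condition (CQ) holds at $T$ by the choice of $a_0$, and at the other points of $Z$ by (5.4). Finally, the increment of $\bar u$ over $J_k$ has length

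$$|d_k|\ge kB_k\ge k|J_k|/3.$$

So $\bar u$ is not Lipschitz. $\square$

## 7 Proofs of Theorem 4.1 and Theorem 4.4

For smooth sets, a different construction gives $C^\infty$ coefficients.

**Lemma 7.1** *Let $U$ be fixed, with non-empty interior and $C^1$ boundary. Let $y_i\to y_0$, $a_i\to a_0\notin\operatorname{span}N_U(\Pi y_0)$ and $0<\ell_i\to0$. Define $d_i,B_i$ as in (5.3), and assume $B_i>0$. Let $\gamma_k\in(0,1]$ be such that $|d_i|/B_i^{\gamma_k}\to\infty$ as $i\to\infty$, for each $k$.*

*Then there is a problem $(\mathcal Q)$ with $C^\infty$ coefficients whose unique minimizer is a normal extremal satisfying (CQ), and such that for every large $k$ there are $s<t\le s+1$ with*

$$|\bar u(t)-\bar u(s)|\ge k(t-s)^{\gamma_k}.$$

**Proof.** Since $\partial U$ is $C^1$, the set $\mathcal O=\{(y,a):a\notin\operatorname{span}N_U(\Pi y)\}$ is open. The function $b_i(s)=\langle a_i,\Pi(y_i+sa_i)\rangle$ is strictly increasing as long as $(y_i+sa_i,a_i)\in\mathcal O$. Indeed, by (5.1), two equal values would give two points with the same projection, and $a_i$ would lie in the span of the normal cone there. This applies to $i=0$ as well.

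Put $\varepsilon_k=\exp(-2^{k+1})$ and $I_k=[1-2^{-k},1-2^{-k-1}]$ for $k\ge k_0$, where $k_0$ is large. Take $S=1-2^{-k_0}$ and $T=1$. Since $b_i\to b_0$, there is $c_k\in(0,\varepsilon_k]$ such that

$$|b_i(\pm\varepsilon_k)-b_i(0)|\ge c_k\quad\text{for all large }i.$$

Choose such an $i=i(k)$ for which also

$$|y_i-y_0|,\ |a_i-a_0|,\ \ell_i\le\varepsilon_k,\qquad B_i\le c_k/2,\qquad|d_i|\ge k(B_i/c_k)^{\gamma_k}.$$

Parametrize $I_k$ affinely by $\rho\in[0,4]$. Fix a smooth non-decreasing function $\chi$ with values in $[-1,1]$, locally constant outside $[1,2]$, such that $\chi(\rho)=2\rho-3$ on $[3/2,7/4]$.

For $\rho\in[0,3]$, define $s(\rho)\in[-\varepsilon_k,\varepsilon_k]$ by

$$b_i(s(\rho))=b_i(0)+c_k\chi(\rho).$$

Let $q$ have the same increments as $s$ there, and put $a=a_i$ and $w=y_i+(s-q)a_i$. Both $a$ and $w$ are then constant. For $\rho\in[3,4]$, keep $q$ constant and move $a,w$ to their values for $I_{k+1}$ by a fixed smooth step function, flat at both ends. Normalize $q$ by $q(1)=0$.

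On $I_k$, the functions $q$, $a-a_0$ and $w-y_0$ are $O(\varepsilon_k)$. The $N$th derivatives of $a,w$ are $O(2^{kN}\varepsilon_k)$. Hence $a,w\in C^\infty[S,1]$. If $k_0$ is large, then $(w+qa,a)\in\mathcal O$ throughout, which gives (CQ).

Put $\bar u=\Pi(w+qa)$ and $f\equiv-b_0(0)$, and choose $x_0$ so that $\bar x(1)=0$. On $I_k$, both $\dot{\bar x}$ and $\bar x$ are $O(\varepsilon_k)$. So $\bar x\le\Phi$, where $\Phi(t)=C\exp(-1/(1-t))$. For $\rho\in[0,3]$ we have

$$\dot{\bar x}=b_i(0)-b_0(0)+c_k\chi(\rho),$$

which is smooth. Let $\chi_1(\rho)\in[0,1]$ be a smooth cutoff, equal to one on $[1,2]$ and supported in $(0,3)$. Set

$$\varphi=\chi_1\bar x+(1-\chi_1)\Phi,\qquad\varphi(1)=0.$$

Every derivative of $\varphi$ tends to zero as $t\to1$, so $\varphi\in C^\infty[S,1]$. Also $\bar x\le\varphi$, with equality on $\operatorname{supp}dq$. Thus Lemma 5.7 applies.

Finally, $s(\rho)$ passes from $0$ to $\ell_i$ in a time less than $B_i/c_k$, and $\bar u$ changes by $d_i$ during that time. $\square$

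**Proof of Theorem 4.1.** (A) Suppose bounded distortion fails at $(\theta_0,y_0)$ in a direction $a\neq0$. Boundaries of convex sets are null. So there are $(\theta_k,y_k)\to(\theta_0,y_0)$, with $y_k\notin\partial U_{\theta_k}$, such that $M_k=D\Pi_{\theta_k}(y_k)$ satisfies

$$|M_ka|<\|M_k\|/k.$$

For large $k$, $M_k$ is neither $0$ nor $I$. In particular $y_k\notin U_{\theta_k}$. Put $u_k=\Pi_{\theta_k}(y_k)$, and let $\nu_k$ be the unit vector along $y_k-u_k$. By (5.2), $M_k\nu_k=0$. This is impossible if $m=1$.

If $m=2$, it gives $|M_ka|=\|M_k\|\operatorname{dist}(a,\mathbb R\nu_k)$. So $a$ is parallel to any cluster point $\nu_0$ of the $\nu_k$. Passing to the limit in $\Pi_{\theta_k}(u_k+\nu_k)=u_k$ shows that $\nu_0\in N_{U_{\theta_0}}(\Pi_{\theta_0}y_0)$. Hence $a$ is not one of the directions covered by (R2).

(B) The map

$$F(z,\rho)=\Pi z+\rho(z-\Pi z)$$

is a locally bi-Lipschitz bijection from $\Sigma\times(0,\infty)$ onto $\mathbb R^m\setminus U$. Its inverse is given by $\rho=\operatorname{dist}(y,U)$ and $z=\Pi y+(y-\Pi y)/\rho$. Also $\Pi F(z,\rho)=\Pi z$.

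If $A=A(z)$ exists, then $F$ has an invertible differential at $(z,\rho)$. So $\Pi$ is differentiable at $F(z,\rho)$, and its derivative $M$ satisfies

$$M\nu=0,\qquad M|_{\nu^\perp}=A\big(A+\rho(I-A)\big)^{-1}.$$

Taking $\rho=1$ confirms that $A$ is symmetric, with eigenvalues in $[0,1]$.

Define the distortion of a positive semidefinite map to be the least $K\ge1$ with $\lambda_{\max}\le K\lambda_{\min}$, or $\infty$ if there is none. An eigenvalue $\alpha$ of $A$ corresponds to the eigenvalue $\alpha/(\alpha+\rho(1-\alpha))$ of $M|_{\nu^\perp}$. It follows that the distortions $K_A$ of $A$ and $K_M$ of $M|_{\nu^\perp}$ satisfy

$$\min\{1,\rho\}K_A\le K_M\le\max\{1,\rho\}K_A.\tag{7.1}$$

Suppose that $K_A$ is locally essentially bounded. Condition (R2) is trivial for $y_0\in\operatorname{int}U$. So let $\Pi y_0\in\partial U$ and $a\notin\mathbb R\nu(\Pi y_0)$. For almost every $y\notin U$ near $y_0$, (7.1) gives

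$$|Ma|\ge c\|M\|\operatorname{dist}(a,\mathbb R\nu(\Pi y))\ge c'\|M\|.$$

In the interior of $U$ we have $M=I$. Thus (R2) holds.

Conversely, assume (R2) and fix $z_0\in\Sigma$. Inequality (3.1) persists, with constant $2K$, when $a$ is changed by at most $1/(2K)$. By compactness, there is a single $K$ such that, for almost every $y$ near $z_0$, (3.1) holds for all $a$ in a fixed neighborhood of the unit sphere of $\nu(\Pi z_0)^\perp$. That neighborhood contains the unit sphere of $\nu(\Pi y)^\perp$ when $y$ is close to $z_0$. So $K_M\le K$ a.e. near $z_0$. By Fubini's theorem and (7.1), $K_A$ is essentially bounded near $z_0$ in $\Sigma$.

Theorem 3.3 now gives the equivalence. The assertion about $C^\infty$ coefficients follows from Lemmas 5.2 and 7.1, with $\gamma_k=1$. $\square$

**Proof of Theorem 4.4.** (A) We recall the standard inequality

$$\langle\nabla\psi(u')-\nabla\psi(u),u'-u\rangle\ge c\,|\nabla\psi(u')-\nabla\psi(u)|^{1+1/\beta}.\tag{7.2}$$

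To check it, let $\zeta=\nabla\psi(u')-\nabla\psi(u)\ne0$. Estimate $\psi(u'-s\zeta/|\zeta|)$ from above using the Hölder bound at $u'$, and from below using the tangent plane at $u$. This gives

$$\langle\zeta,u'-u\rangle\ge\psi(u')-\psi(u)-\langle\nabla\psi(u),u'-u\rangle\ge s|\zeta|-Cs^{1+\beta}.$$

Maximizing over $s>0$ yields (7.2).

Since $\inf\psi<0$, we can write $e(t)=\rho(t)\nabla\psi(\bar u(t))$, where $\rho\ge0$ is bounded and vanishes when $\bar u(t)\notin\partial U$. For $s<t$ put

$$\rho_*=\min\{\rho(s),\rho(t)\},\qquad\zeta=\nabla\psi(\bar u(t))-\nabla\psi(\bar u(s)).$$

Both $\langle e(t),\Delta u\rangle$ and $-\langle e(s),\Delta u\rangle$ are non-negative. By (7.2) and boundedness of $\rho$,

$$E:=\langle\Delta e,\Delta u\rangle\ge\rho_*\langle\zeta,\Delta u\rangle\ge c\,|\rho_*\zeta|^{1+1/\beta}.$$

Let $\tau\in\{s,t\}$ be the point at which $\rho$ is larger, and put $V=\operatorname{span}N_U(\bar u(\tau))$. Then $\Delta e-\rho_*\zeta\in V$.

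For this set $U$, the graph of $u\mapsto\operatorname{span}N_U(u)$ is closed. So (CQ), (5.5) and compactness imply that $\operatorname{dist}(v,V)\ge c\Delta\mu$ whenever $\Delta t$ is small. By (5.6),

$$\Delta\mu\le C\big(E^{\beta/(1+\beta)}+|\Delta u|+\Delta t\big).$$

Since $1+1/\beta\ge2$ and $\bar u$ is bounded, (5.7) now gives

$$c\big((\Delta\mu)^{1+1/\beta}+|\Delta u|^2\big)\le\langle v,\Delta u\rangle+C(\Delta t)^2.$$

Average over a short interval $I$ and apply (5.8). By Young's inequality,

$$C|I|\Delta\mu\le c(\Delta\mu)^{1+1/\beta}+C'|I|^{1+\beta}.$$

We conclude that $\operatorname{Av}_I|\Delta u|^2\le C|I|^{1+\beta}$. The Cauchy–Schwarz inequality and Lemma 5.5 finish the proof of (A).

(B) Part (A) applies with $\psi(u)=\sum_i|u_i|^p-1$ and $\beta=p-1$. For small $\epsilon>0$, choose $\alpha>0$ so that the points

$$u=(-\epsilon,\ \alpha,\ \alpha+\epsilon^{p/2},\ 0,\dots,0),\qquad u'=(\epsilon,\ \alpha+\epsilon^{p/2},\ \alpha,\ 0,\dots,0)$$

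lie on $\partial U$. Then $\alpha\to2^{-1/p}$ as $\epsilon\to0$. The points $y=u+\nabla\psi(u)/p$ and $y'=u'+\nabla\psi(u')/p$ project to $u$ and $u'$, and

$$y'-y=\big(2\epsilon+2\epsilon^{p-1},\ O(\epsilon^{p/2}),\ O(\epsilon^{p/2}),\ 0,\dots,0\big).$$

Since $p-1<p/2<1$, we have $\ell:=|y'-y|\sim2\epsilon^{p-1}$, and $a:=(y'-y)/\ell$ tends to $(1,0,\dots,0)$. This vector is not parallel to the normal at the limiting point $(0,2^{-1/p},2^{-1/p},0,\dots,0)$. With $d=u'-u$,

$$|d|\ge\epsilon^{p/2},\qquad 0<B=\langle a,d\rangle=O(\epsilon^p)/\ell=O(\epsilon).$$

Hence $|d|/B^\gamma\to\infty$ as $\epsilon\to0$, for every $\gamma>p/2$. Lemma 7.1, applied with exponents $\gamma_k$ decreasing strictly to $p/2$, gives the required problem. $\square$
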